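\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\DeclareMathOperator*{\essinf}{ess\,inf}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sg}{^{\langle\beta\rangle}}

\title{The Exact Time Regularity of Portfolio Liquidation Costs\\ under Bounded Market Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimal expected cost $V(\tau)$ of liquidating a position by a deadline $\tau$. Costs are homogeneous of degree $p>1$, the random market impact is bounded above and away from zero, the risk coefficient is bounded, and a dark pool is allowed. We determine all functions $V$ that occur on a bounded interval of deadlines: $V^{-1/(p-1)}$ must be $O(\tau)$ and the primitive of a Muckenhoupt $A_1$ weight, and there is no other restriction. Every such function is attained exactly by a non-Markovian model driven by one Brownian motion. The same functions are the pointwise limits of the classical solutions of Graewe, Horst and S\'er\'e, with factors of arbitrary dimension and uniform bounds on the data listed above and on the dark pool intensity. In particular, the cost is always locally absolutely continuous in the deadline, but its derivative can be infinite on any prescribed null set that is bounded away from zero.
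\end{abstract}

\section{Introduction}

A trader who is given more time to close a position pays less for market impact. In deterministic models of the type introduced by Almgren \& Chriss \cite{AC}, the saving is at most proportional to the extra time. We ask what can be said about the saving when liquidity is random.

In a time-homogeneous Markovian model, moving the deadline is the same as moving the initial time. The question then concerns the time regularity of a Hamilton--Jacobi--Bellman (HJB) equation with infinite terminal value. Graewe, Horst \& S\'er\'e \cite{GHS} use this shift invariance to prove a comparison principle. Their main theorem provides a classical solution of class $C^{1+\alpha}$ in time. It requires bounds on the cost coefficients, a uniformly elliptic factor process with bounded coefficients, and a twice differentiable impact function. For the associated non-Markovian backward equation they prove uniqueness from bounds alone. This leaves open how much of the regularity follows from the bounds.

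Later work has extended both parts of their theory. Minimal solutions under integrability conditions were constructed by Ankirchner, Jeanblanc \& Kruse \cite{AJK} and, for general filtrations, by Kruse \& Popier \cite{KP}. For quadratic costs, Horst \& Xia \cite{HX} allow degenerate factors and unbounded coefficients and obtain a continuous viscosity solution. When the impact is an It\^o process, terminal expansions, Malliavin derivatives and numerical schemes are available; see \cite{GP,CDP,AKP}. We know of no result in this literature that gives absolute continuity in the deadline for measurable impact, or that identifies which cost curves are possible.

This paper characterizes the cost curves of models in which the impact, its reciprocal and the risk coefficient are bounded. Up to a change of the dependent variable, they are the primitives of $A_1$ weights that grow at most linearly at the origin. The necessity of this condition is an a priori estimate that uses neither ellipticity nor continuity. It rules out a singular part of the cost curve. This differs from the theory of elliptic equations with bounded measurable coefficients, where harmonic measure can be singular \cite{CFK}.

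Our main contribution is the converse. Given any such weight, we construct an impact process on a Brownian filtration, bounded above and away from zero, that reproduces the prescribed cost for all deadlines at once. We then approximate it by models satisfying all hypotheses of \cite{GHS}. Thus, up to the value of its constant, the $A_1$ estimate is the best time regularity estimate for their classical solutions that depends only on the bounds and is stable under pointwise limits.

We use the martingale condition for optimality from \cite{AJK}, the reduction to monotone strategies from \cite{AJK,GHS}, and Widman's hole-filling argument \cite{Wid}. The repeated splitting of a deterministic profile into random ones is in the spirit of Faraco's staircase laminates \cite{Far}. Here each splitting has to preserve a whole curve of optimal values, and the singularities of the weight may be dense.

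Section 2 states the results, and Section 3 proves the a priori estimate. The model is constructed in Section 4 and verified in Section 5. Section 6 carries out the Markovian approximation.

\textit{Notational conventions.} We fix $T>0$ and $p>1$ and put $\beta=1/(p-1)$ and $q=\beta+1$, so that $p$ and $q$ are conjugate. We write $x\sg=|x|^\beta\operatorname{sgn}x$, and $|A|$ for Lebesgue measure. The notation $f\asymp g$ means that $f/g$ lies between two positive constants. A weight $w>0$ belongs to $A_1$, with constant $K$, if $|I|^{-1}\int_Iw\le K\essinf_Iw$ for all bounded intervals $I$ in its domain. It then satisfies the reverse H\"older inequality \cite{CF}
\begin{equation}\label{RH}
\frac1{|I|}\int_Iw^{1+\epsilon}\le C\Big(\frac1{|I|}\int_Iw\Big)^{1+\epsilon},
\end{equation}
where $\epsilon>0$ and $C$ depend only on $K$.

\section{Problem formulation, assumptions and main results}

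\subsection{The stochastic control problem}

A \emph{model} consists of a stochastic basis satisfying the usual conditions, a Poisson process $N$ of intensity $\theta\ge0$ with respect to its filtration, and nonnegative progressively measurable processes $\eta,\gamma,\lambda$. These describe market impact, adverse selection and risk. All models in this paper are bounded in the following sense.

\begin{assumption}\label{ass}
There is a constant $\kappa\geq1$ such that $1/\kappa\le\eta\le\kappa$, $\lambda\le\kappa$ and $\theta\le\kappa$.
\end{assumption}

A strategy for the deadline $\tau\in(0,T]$ is a progressively measurable trading rate $\xi$ together with a predictable dark pool order $\pi$ such that
\[
X_t=1-\int_0^t\xi_s\,ds-\int_0^t\pi_s\,dN_s
\]
satisfies $X_\tau=0$. The \emph{cost curve} of the model is
\[
V(\tau)=\inf_{(\xi,\pi)}E\int_0^\tau\big(\eta_s|\xi_s|^p+\theta\gamma_s|\pi_s|^p+\lambda_s|X_s|^p\big)\,ds,\qquad 0<\tau\le T.
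\]
We call a model \emph{Brownian} if $\lambda=\theta=0$ and the filtration is generated by a one-dimensional Brownian motion $W$. Such models belong to the framework of \cite[Section 6]{GHS}.

We call a model \emph{smooth} if it satisfies the hypotheses of \cite[Theorem 2.9]{GHS}. That is, $\eta,\gamma,\lambda$ are continuous functions of a time-homogeneous, uniformly elliptic diffusion in some $\mathbb R^d$ with bounded Lipschitz coefficients and generator $\mathcal L$, the function $\eta$ is $C^2$, and $\mathcal L\eta$ is bounded. By \cite[Theorem 2.9 and Proposition 2.10]{GHS}, the problem
\[
-\partial_tv-\mathcal Lv=\lambda-\frac{v^{\beta+1}}{\beta\eta^\beta}+\frac{\theta\gamma v}{(\gamma^\beta+v^\beta)^{1/\beta}}-\theta v,\qquad v(T-,\cdot)=+\infty,
\]
then has a nonnegative solution that is locally $C^{1+\alpha}$ in time, and $V(\tau)=v(T-\tau,y)$ if the factor starts at $y$.

\subsection{Heuristics and the main result}

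It is convenient to work with
\[
U(\tau)=V(\tau)^{-\beta},\qquad U(0)=0.
\]
This is the number of shares that can be sold by time $\tau$ at an average cost of one per share. If $\lambda=\theta=0$ and $\eta$ is deterministic, then $U'$ equals the market depth $\eta^{-\beta}$ and is bounded. It is also bounded if a random path of $\eta$ is disclosed at time zero.

Gradual disclosure changes this. Let $p=2$, and suppose the trader is told whether a dry spell of depth $\mu\ll1$ is coming, an event of probability $\mu$. In the dry state the cost is of order $1/\mu$. If the depth returns to one for a very short window, then moving the deadline through that window lowers the cost at rate $\mu^{-2}$ in the dry state, and so at rate $\mu^{-1}$ on average. Inside the window the market is normal again, and the same thing can happen on a smaller scale. This suggests that $U'$ can be unbounded although the depth stays in a fixed range. The following class describes exactly how large it can be.

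\begin{definition}
For $K\ge1$, let $\mathcal U_K$ be the set of nondecreasing functions $U$ on $[0,T]$ such that $\tau/K\le U(\tau)\le K\tau$ for all $\tau$ and
\begin{equation}\label{slopes}
\frac{U(t)-U(s)}{t-s}\le K\,\frac{U(t')-U(s')}{t'-s'},\qquad 0\le s\le s'<t'\le t\le T.
\end{equation}
\end{definition}

\begin{remark}\label{rem}
The set $\mathcal U_K$ is closed under pointwise limits. Condition \eqref{slopes} holds if and only if $U$ is absolutely continuous and $w=U'$ is an $A_1$ weight with constant $K$. Indeed, shrinking $[s',t']$ to a point of differentiability gives
\[
U(t)-U(s)\le K(t-s)\essinf_{(s,t)}w\le K\int_s^tw,
\]
which implies both properties. The converse is immediate.
\end{remark}

\begin{theorem}\label{main}
For a function $V:(0,T]\to(0,\infty)$ the following are equivalent.
\begin{itemize}
\item[(i)] $V$ is the cost curve of a model satisfying Assumption \ref{ass}.
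\item[(ii)] $V$ is the cost curve of a Brownian model satisfying Assumption \ref{ass}.
\item[(iii)] $V$ is the pointwise limit of cost curves of smooth models, of arbitrary factor dimensions, that satisfy Assumption \ref{ass} with a common $\kappa$.
\item[(iv)] $V^{-\beta}\in\mathcal U_K$ for some $K$. That is, $V(\tau)=(\int_0^\tau w)^{1-p}$ for an $A_1$ weight $w$ on $(0,T)$ with $\int_0^\tau w=O(\tau)$.
\end{itemize}
Given (i) or (iii), the constant $K$ can be chosen to depend only on $p,T,\kappa$. Given (iv), the constant $\kappa$ in (ii) and (iii) can be chosen to depend only on $p,K$.
\end{theorem}

\begin{corollary}\label{cor}
\leavevmode
\begin{itemize}
\item[(a)] Under Assumption \ref{ass}, $V$ is locally absolutely continuous. There are $c,C,\epsilon>0$, depending only on $p,T,\kappa$, such that $-\tau^pV'(\tau)\ge c$ a.e.\ and $\int_0^T|\tau^pV'(\tau)|^{1+\epsilon}d\tau\le C$.
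\item[(b)] For every null set $Z\subset(0,T)$ with $\inf Z>0$ there is a Brownian model satisfying Assumption \ref{ass} with $V'=-\infty$ at every point of $Z$.
\item[(c)] For every $\alpha\in(0,1)$ there is a $\kappa$ such that the cost curves of the smooth models with this $\kappa$ are bounded neither in $C^\alpha([T/4,3T/4])$ nor in $W^{1,1+\alpha}(T/4,3T/4)$.
\end{itemize}
\end{corollary}

\section{A priori estimates}

In this section constants depend only on $p,T,\kappa$.

Fix a deadline $\tau$. Replacing $\xi,\pi$ by their positive parts and stopping the portfolio at zero does not increase the cost; compare \cite[Lemma 5.2]{GHS}. The strategies with $\xi\ge0$ and $0\le\pi\le1$ form a closed convex subset of $L^p\times L^p$. On it the cost is convex and lower semicontinuous, with bounded sublevel sets. Hence there is an optimal strategy $(\xi,\pi)$ whose portfolio $X$ is nonincreasing. For $0<r\le\tau$ let $R(r)$ be its expected cost on $(\tau-r,\tau]$, and put
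\[
Q(r)=E\int_{\tau-r}^\tau\eta_s\xi_s^p\,ds.
\]
Then
\begin{equation}\label{basic}
c\,r^{1-p}E[X_{\tau-r}^p]\le Q(r)\le R(r)\le C\,r^{1-p}E[X_{\tau-r}^p].
\end{equation}
For the upper bound, compare with selling at a constant rate after $\tau-r$. For the lower bound, consider the event that $N$ does not jump in $(\tau-r,\tau]$. It is independent of $X_{\tau-r}$ and has probability at least $e^{-\kappa T}$, and on it $X_{\tau-r}^p\le r^{p-1}\int_{\tau-r}^\tau\xi^p$. Taking $r=\tau$ in \eqref{basic} gives
\begin{equation}\label{size}
Q(\tau)\asymp V(\tau)\asymp\tau^{1-p},\qquad U(\tau)\asymp\tau.
\end{equation}

The first lemma shows that every interval carries a proportional share of the remaining expected impact cost.

\begin{lemma}\label{share}
There is a constant $r_0\in(0,T]$ such that, for $r\le\tau\wedge r_0$ and every interval $J\subset(\tau-r,\tau)$,
\[
E\int_J\eta_s\xi_s^p\,ds\ge c\,\frac{|J|}{r}\,Q(r).
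\]
Consequently there is a constant $\epsilon_0>0$ with
\begin{equation}\label{Qgrowth}
c\,\frac{r'}r\,Q(r)\le Q(r')\le C\Big(\frac{r'}r\Big)^{\epsilon_0}Q(r),\qquad 0<r'\le r\le\tau\wedge r_0.
\end{equation}
\end{lemma}

\begin{proof}
Consider the strategy that follows the optimal one up to $\tau-r$ and afterwards trades only on $J$, at the rate $X_{\tau-r}/|J|$. Mix it with the optimal strategy, with weights $\varepsilon$ and $1-\varepsilon$. The derivative of the cost at $\varepsilon=0$ is nonnegative, so
\[
R(r)\le\frac1{|J|}E\int_J\eta_s\xi_s^{p-1}X_{\tau-r}\,ds+\kappa rE[X_{\tau-r}^p].
\]
By H\"older's inequality and \eqref{basic},
\[
Q(r)\le CQ(r)^{1/p}\Big(\frac r{|J|}E\int_J\eta_s\xi_s^p\,ds\Big)^{1/q}+Cr^pQ(r).
\]
For small $r_0$ the last term can be absorbed, which proves the first claim. The choice $J=(\tau-r',\tau)$ gives the lower bound in \eqref{Qgrowth}. The choice $J=(\tau-r,\tau-r/2)$ gives $Q(r/2)\le(1-c/2)Q(r)$, and iteration gives the upper bound.
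\end{proof}

Next we compare the remaining cost with the effect of an earlier deadline. Put $r_1=r_0/2$.

\begin{lemma}\label{incr}
For $0<r\le\tau\wedge r_1$ we have $U(\tau)-U(\tau-r)\asymp\tau^pQ(r)$.
\end{lemma}

\begin{proof}
First let $r\le\tau/2$. Mix the optimal strategies for $\tau$ and for $\tau-r$. By convexity,
\[
V(\tau)\le(1-\varepsilon)\big(V(\tau)-R(r)\big)+\varepsilon V(\tau-r)+(1-\varepsilon)^pR(r).
\]
Differentiating at $\varepsilon=0$ gives $V(\tau-r)-V(\tau)\ge(p-1)R(r)\geq(p-1)Q(r)$. In the other direction, follow the optimal strategy for $\tau$ until $\tau-2r$ and then finish by $\tau-r$ at a constant rate. By \eqref{basic} and \eqref{Qgrowth},
\[
V(\tau-r)-V(\tau)\le CQ(2r)\le C'Q(r).
\]
The claim follows from \eqref{size} and the mean value theorem for $x\mapsto x^{-\beta}$.

If $r>\tau/2$, then $\tau\le r_0$, so $\tau^pQ(r)\asymp\tau^pQ(\tau/2)\asymp\tau$. By the first case and \eqref{size},
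\[
c\tau\le U(\tau)-U(\tau/2)\le U(\tau)-U(\tau-r)\le C\tau.\qedhere
\]
\end{proof}

\begin{proposition}\label{nec}
Under Assumption \ref{ass}, $U\in\mathcal U_K$ with $K=K(p,T,\kappa)$.
\end{proposition}

\begin{proof}
The function $U$ is nondecreasing, so it has an integrable derivative $w$ a.e. By the two lemmas, \eqref{Qgrowth} holds for every $\tau$ with $U(\tau)-U(\tau-r)$ in place of $Q(r)$. The lower bound shows that at points of differentiability
\begin{equation}\label{left}
U(\tau)-U(\tau-r)\le Crw(\tau),\qquad r\le\tau\wedge r_1.
\end{equation}
The upper bound gives a constant $n\ge2$ such that
\begin{equation}\label{half}
U(t)-U(t-r)\le\tfrac12\big(U(t)-U(t-nr)\big),\qquad nr\le t\wedge r_1.
\end{equation}

Let $(s,t)$ have length $r\le r_1/n$, and let $\tau\in(s,t)$ be a point of differentiability. If $nr\le t$, then \eqref{half} and \eqref{left} give
\[
U(t)-U(s)\le U(s)-U(t-nr)\le U(\tau)-U(t-nr)\le Cnr\,w(\tau).
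\]
If $nr>t$, then $U(t)\le Cnr$, while \eqref{left} on the whole of $(0,\tau)$ gives $w(\tau)\ge c$. In both cases
\begin{equation}\label{local}
U(t)-U(s)\le C(t-s)\essinf_{(s,t)}w.
\end{equation}
As in Remark \ref{rem}, $U$ is therefore absolutely continuous.

It remains to treat long intervals. Cover $(0,T)$ by a chain of boundedly many intervals of length $r_1/n$, each overlapping the next in at least half its length. By \eqref{local}, the essential infima of $w$ on consecutive intervals are comparable. The first is bounded below by \eqref{size} and \eqref{local}. Hence $w\ge c$ a.e. Since $U(T)\le C$, inequality \eqref{local} extends to all intervals.
\end{proof}

\section{Construction of a Brownian model}

Throughout this section and the next, $U\in\mathcal U_K$ is given and $w=U'$. The deterministic depth $w$ would produce the right costs, but it may be unbounded. We modify it on a nested family of intervals. On each of them a random outcome is disclosed, and the depth is changed according to that outcome without changing any optimal cost.

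We use a small constant $\delta\in(0,1/200)$ that depends only on $p$, and a large constant $\Lambda\ge2$ that depends only on $p$ and $K$. The constant $\delta$ is chosen first. Finitely many requirements on each will appear below.

\subsection{Level sets, blocks and cells}

Extend $w$ to an even $2T$-periodic function and put $U(t)=\int_0^tw$ on $\mathbb R$. The extension is an $A_1$ weight with constant $3K$, and $w\ge K^{-2}$. Let $w^*(t)$ be the supremum of the averages of $w$ over open intervals containing $t$. Then $w\le w^*\le3Kw$ a.e., and $w^*\le2K$ on $2T\mathbb Z$. The sets
\[
O_k=U\big(\{w^*>2K\Lambda^{k+1}\}\big),\qquad k\ge-1,
\]
are open and decreasing. They omit $0$, their components are bounded, and $O_\infty=\bigcap_kO_k$ is null. For large $\Lambda$,
\begin{equation}\label{sparse}
|L\cap O_{k+1}|\le\delta|L|\quad\text{for every compact interval }L\not\subset O_k.
\end{equation}
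Indeed, the average of $w$ on $U^{-1}(L)$ is at most $2K\Lambda^{k+1}$, so on $U^{-1}(O_{k+1})$ the weight exceeds this average by a factor of at least $\Lambda/(3K)$. Since $|U(A)|=\int_Aw$, inequality \eqref{RH} gives $|L\cap O_{k+1}|\le C(3K/\Lambda)^\epsilon|L|$.

From now on we use $s=U(t)\ge0$ as the time variable, and we index the Brownian filtration accordingly. A depth $\rho$ in this time scale corresponds to the depth $w(t)\rho(U(t))$ in the original one. Put
\[
g=1\ \text{ off }O_0,\qquad g=\Lambda^{-k}\ \text{ on }O_k\setminus O_{k+1}\quad(k\ge0).
\]
Then
\begin{equation}\label{target}
w(t)\,g(U(t))\asymp1\quad\text{a.e.}
\end{equation}
Here and below the constants in $\asymp$ depend only on $p,K$. Our task is to replace the constant depth $1$ by a random depth comparable to $g$. On $O_k$ we write $g_k=\Lambda^kg\le1$. Thus $g_k=1$ on $O_k\setminus O_{k+1}$, and $g_k=g_{k+1}/\Lambda$ on $O_{k+1}$.

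Let $J=(s_0,s_1)$ be a component of $O_k$, $k\ge0$. Mark the points $s_0+2^{-n}|J|$ and $s_1-2^{-n}|J|$, $n\ge1$. By \eqref{sparse}, each can be moved towards a nearest endpoint, by at most $2\delta$ times its distance from that endpoint, to a point outside $O_{k+1}$. The resulting points cut $J$ into \emph{blocks} of generation $k$. We give them the \emph{parities} $1$ and $2$ alternately. Adjacent blocks differ in length by a factor of at most $3$, and \eqref{sparse} gives
\begin{equation}\label{block}
|B\cap O_{k+1}|\le3\delta|B|
\end{equation}
for each block $B$.

The \emph{cell} of $B$ is obtained by attaching a \emph{margin} of length $|B|/6$ on either side. The margins lie in the adjacent blocks, and cells of the same generation and parity are disjoint. By \eqref{block}, $O_{k+1}$ covers at most half of each margin. Every component of $O_{k+1}$ lies in a single block of generation $k$. The blocks and cells of generation $k+1$ inside $B$ are called the \emph{children} of $B$ and of its cell.

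\subsection{Gradual disclosure}

A Brownian filtration cannot disclose an outcome at a single instant, and the trader reacts while it is being disclosed. We account for this by a function of finitely many variables.

Let $\rho\ge0$ be a bounded deterministic function on $(a,a')$ with integral $m$, and let $A\subset(a,a')$ have positive measure. Let $(\mathcal H_s)_{a\le s\le a'}$ be the augmented filtration of the process
\[
s\mapsto\int_0^{U^{-1}(s)}1_A(U(t))\,dW_t.
\]
Its martingales are continuous martingales of the Brownian filtration, and they are constant on intervals disjoint from $A$. Let $\iota$ be $\mathcal H_{a'}$-measurable and take finitely many values $i$, with probabilities $\mu_i>0$. Any such law can be realized. For a vector $x$ with positive entries define
\begin{equation}\label{Gamma}
\Gamma(x)=\min_M E\Big[\int_a^{a'}\rho(s)|M_s|^q\,ds+x_\iota|M_{a'}|^q\Big],\qquad
\Gamma_0(x)=\Big(\sum_i\mu_ix_i^{1-p}\Big)^{-\beta}.
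\end{equation}
The minimum is over $(\mathcal H_s)$-martingales with $M_a=1$ and $M_{a'}\in L^q$.

\begin{lemma}\label{disc}
\leavevmode
\begin{itemize}
\item[(i)] There is a unique minimizer, and it satisfies
\[
\int_a^{a'}\rho(s)M_s\sg\,ds+x_\iota M_{a'}\sg=\Gamma(x)\quad\text{a.s.}
\]
\item[(ii)] The function $\Gamma$ is concave and $C^1$, with $\partial_i\Gamma(x)=E[|M_{a'}|^q;\iota=i]$. Moreover,
\[
m+\min_ix_i\le\Gamma(x)\le m+\max_ix_i,\qquad 1\le\sum_i\partial_i\Gamma(x)\le\frac{\max_ix_i}{\min_ix_i}.
\]
\item[(iii)] If $m\to0$ with the $\mu_i$ fixed, then $\Gamma\to\Gamma_0$ and $\nabla\Gamma\to\nabla\Gamma_0$ locally uniformly.
\end{itemize}
\end{lemma}

\begin{proof}
(i) As a function of $M_{a'}\in L^q$, the functional is continuous, coercive and strictly convex. So it has a unique minimizer of mean one. The first-order condition says that the left side of the asserted identity is orthogonal to all centered elements of $L^q(\mathcal H_{a'})$. It is therefore constant. Multiplying by $M_{a'}$ and taking expectations identifies the constant.

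(ii) The function $\Gamma$ is an infimum of affine functions, and the stated vector is a supergradient. If $x^n\to x$, the corresponding minimizers form a minimizing sequence for $x$ and converge weakly to its minimizer. The expected integral and each term $x_iE[|M_{a'}|^q;\iota=i]$ are weakly lower semicontinuous, and their sum converges to its value at the limit. Hence so does each term. The supergradient is thus continuous in $x$, and $\Gamma$ is $C^1$. The bounds follow from $E|M_s|^q\ge1$ and
\[
m+\min_ix_i\,E|M_{a'}|^q\le\Gamma(x)\le m+\max_ix_i,
\]
where the last inequality uses the competitor $M\equiv1$.

(iii) By H\"older's inequality, the minimum of the last term of the functional is $\Gamma_0(x)$. It is attained at $M^0=(\Gamma_0(x)/x_\iota)^{p-1}$. Thus $\Gamma_0(x)\le\Gamma(x)\le\Gamma_0(x)+mE|M^0|^q$. Differentiable concave functions that converge pointwise to a differentiable function on an open convex set converge locally uniformly together with their gradients \cite[Theorems 10.8 and 25.7]{Roc}.
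\end{proof}

\subsection{Splitting a cell}

The next definition contains a constant $H=H(p)\geq1$, which is fixed in the proof of Lemma \ref{split}.

\begin{definition}
Let $I$ be a cell of generation $k$ with block $B$. A \emph{plan} on $I$ is a deterministic function $\rho=h\chi$, with $h,\chi>0$, such that
\begin{itemize}
\item[(P1)] $\log h$ is Lipschitz with constant $1/|I|$, and $|\log(\Lambda^kh)|\le H$;
\item[(P2)] $|\log\chi|\le3-2^{-k}+g_k$ a.e.\ on $B$;
\item[(P3)] $|\log(\chi/g_k)|\le7$ a.e.\ on the margins.
\end{itemize}
\end{definition}

A plan is comparable to $g$ except on $B\cap O_{k+1}$. We split it into three outcomes. In the likely outcome $0$ the depth becomes comparable to $g$ on the whole cell. In the rare outcome $i\in\{1,2\}$ only the children of parity $i$ remain to be treated. The other parity supplies their margins.

\begin{lemma}\label{split}
Let $\rho$ be a plan on a cell $I=(a,z)$ with block $B=(b,b')$. There are $a'\in(a,b)$, a variable $\iota\in\{0,1,2\}$ as in \eqref{Gamma} with $A=(a,a')$, and deterministic positive functions $\rho_0,\rho_1,\rho_2$ on $I$, equal to $\rho$ on $(a,a')$, with the following properties.
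\begin{itemize}
\item[(i)] $\int_I\rho_i=\int_I\rho$ for each $i$, and
\[
\Gamma\Big(\int_{a'}^s\rho_0,\int_{a'}^s\rho_1,\int_{a'}^s\rho_2\Big)=\int_a^s\rho,\qquad a'<s\le z.
\]
\item[(ii)] $\rho_0\asymp g$ a.e.\ on $I$. For $i=1,2$, $\rho_i\asymp g$ a.e.\ outside the child blocks of parity $i$.
\item[(iii)] For $i=1,2$, $\rho_i$ is a plan on every child cell of parity $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k$ be the generation and put $P(s)=\int_a^s\rho$. By (P1)--(P3), $\rho\le e^8h(b)$ on $I$ and $\rho\ge e^{-8}h(b)$ on $I\setminus O_{k+1}$. Hence there are absolute constants $\varsigma\in(0,1/2)$ and $C$ such that
\begin{equation}\label{mass}
P(b)\ge\varsigma P(z),\qquad P(b')\le(1-2\varsigma)P(z),\qquad \rho/P\le C/|B|\ \text{ on }B.
\end{equation}
Choose $\vartheta=\vartheta(p)\in(0,1/4)$ with $(1-3\vartheta)^{-\beta}(1-2\varsigma)<1-\varsigma$. Put
\[
H=1+q\log(2/\vartheta),\qquad \bar r=(1-2\vartheta,\vartheta,\vartheta).
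\]
Define the probabilities by
\[
\mu_1=\mu_2=\mu,\qquad\mu_0=1-2\mu,\qquad\mu^\beta=\frac1{\Lambda^{k+1}h(b)}.
\]
By (P1), $e^{-H}/\Lambda\le\mu^\beta\le e^H/\Lambda$. Thus $\mu\asymp1$, and $\mu\le\vartheta/2$ if $\Lambda$ is large.

We also prescribe the share $\alpha_i(s)$ that outcome $i$ contributes to the derivative of the identity in (i). Put $\alpha=\bar r$ on $B\setminus O_{k+1}$. On a child block of parity $i$ put
\[
\alpha_0=g_k/8,\qquad\alpha_{3-i}=g_{k+1}/8,\qquad\alpha_i=1-\alpha_0-\alpha_{3-i}.
\]

\emph{Step 1: instantaneous disclosure.} Let $r=(r_0,r_1,r_2)$ solve the linear equation
\[
r'=(p-1)\frac\rho P\,(r-\alpha)\quad\text{on }B,\qquad r(b)=\bar r.
\]
Then $\sum_ir_i=1$. By \eqref{block}, \eqref{mass} and Gronwall's inequality, $|r_i-\bar r_i|\le C(p)\delta\le\vartheta/2$ for small $\delta$. In particular, $\log r_i$ is Lipschitz with constant $C(p)/|B|$. Put $x_i=(\mu_i/r_i)^\beta P$. Direct computation gives
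\begin{equation}\label{instant}
\Gamma_0(x)=P,\qquad\partial_i\Gamma_0(x)=\mu_i^{-\beta}r_i^q,\qquad x_i'=\frac{\alpha_i\rho}{\partial_i\Gamma_0(x)}.
\end{equation}
By \eqref{mass} and the choice of $\vartheta$ and $\mu$, we have $\varsigma\mu^\beta P(z)\le x_i<(1-\varsigma)P(z)$ on $\overline B$.

\emph{Step 2: gradual disclosure.} Let $\Gamma$ be associated with $(a,a')$ and let $a'\downarrow a$, so that $m=P(a')\to0$. By Lemma \ref{disc} there are numbers $\ell\to1$ with $\Gamma(\ell x(b))=P(b)$. Consider
\[
\tilde x_i'=\frac{\alpha_i\rho}{\partial_i\Gamma(\tilde x)}\quad\text{on }B,\qquad\tilde x(b)=\ell x(b).
\]
On a compact neighborhood of $x(\overline B)$, the right side is continuous in the state. It converges uniformly to the right side of the equation in \eqref{instant}, which is Lipschitz in the state. By Carath\'eodory's existence theorem and Gronwall's inequality, a solution exists on $\overline B$ for $a'$ near $a$, and $\tilde x\to x$ uniformly. Since $\sum_i\alpha_i=1$, we have $\Gamma(\tilde x)=P$ on $\overline B$. Fix $a'$ so close to $a$ that $m\le\varsigma P(z)/2$ and, on $\overline B$,
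\begin{equation}\label{close}
\Big|\log\frac{\partial_i\Gamma_0(x)}{\partial_i\Gamma(\tilde x)}\Big|\le2^{-k-1},\qquad
\tfrac12\varsigma\mu^\beta P(z)\le\tilde x_i\le(1-\varsigma)P(z).
\end{equation}

\emph{Step 3: the margins.} On $(a',b)$ let $\tilde x$ run along the segment from $0$ to $\tilde x(b)$. On $(b',z)$ let it run along the segment from $\tilde x(b')$ to $(P(z)-m)(1,1,1)$. By Lemma \ref{disc}(ii), $\Gamma$ increases strictly along the first segment from $P(a')$ to $P(b)$, and along the second from $P(b')$ to $P(z)$. We parametrize both so that $\Gamma(\tilde x)=P$.

If $d$ is the difference of the endpoints of either segment, then $\tilde x_i'=\rho\,d_i/\langle\nabla\Gamma(\tilde x),d\rangle$. By \eqref{close}, all $d_i\asymp P(z)$ and $\max_i\tilde x_i\asymp\min_i\tilde x_i$. Lemma \ref{disc}(ii) therefore gives $\tilde x_i'\asymp\rho\asymp g$ on these two intervals. Set $\rho_i=\tilde x_i'$ on $(a',z)$. This proves (i), and it proves (ii) on the margins.

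\emph{Step 4: the block.} On $B$, \eqref{instant} and \eqref{close} give $\rho_i\asymp\alpha_i\Lambda^{-k}$. The rest of (ii) follows from the definition of $\alpha$.

For (iii), let $I'$ be a child cell of parity $i$ and write $\rho_i=\tilde h\tilde\chi$, where
\[
\tilde h=\mu^\beta r_i^{-q}h,\qquad\tilde\chi=\alpha_i\chi\,\frac{\partial_i\Gamma_0(x)}{\partial_i\Gamma(\tilde x)}.
\]
The Lipschitz constant of $\log\tilde h$ is at most $C(p)/|B|$. As $|I'|\le3\delta|B|$, this is at most $1/|I'|$ for small $\delta$. The logarithm of $\Lambda^{k+1}\tilde h=r_i^{-q}h/h(b)$ is bounded in absolute value by $H$. This is (P1).

On the block of $I'$ we have $\alpha_i\ge1-g_{k+1}/4$ and $g_k\le g_{k+1}/2$. Hence
\[
|\log\tilde\chi|\le\tfrac12g_{k+1}+(3-2^{-k}+g_k)+2^{-k-1}\le3-2^{-k-1}+g_{k+1},
\]
which is (P2). On the margins of $I'$ we have $\alpha_i=g_{k+1}/8$, so $|\log(\tilde\chi/g_{k+1})|\le\log8+4\le7$. This is (P3).
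\end{proof}

\subsection{The first generation}

The cells of generation $0$ have no parent to prepare their margins. Since $O_0$ may be dense, we disclose their parity on its complement.

Let $J=(s_0,s_1)$ be a component of $O_0$ in $(0,\infty)$. By \eqref{sparse} with $k=-1$, we have $|O_0\cap(0,s)|\le\delta s$ for all $s>0$. Hence $s_0>0$ and $|J|\le2\delta s_0$, and $A=(0,s_0/2)\setminus O_0$ has positive measure. Let $\Gamma_J$ be the function \eqref{Gamma} for the interval $(0,s_0/2)$, this set $A$, the depth $\rho\equiv1$, and a variable $\iota_J$ that is uniform on $\{1,2\}$.

\begin{lemma}\label{first}
There are deterministic positive functions $\rho_1,\rho_2$ on $J$ with $\int_J\rho_i=|J|$ and
\[
\Gamma_J\Big(\frac{s_0}2+\int_{s_0}^s\rho_1,\ \frac{s_0}2+\int_{s_0}^s\rho_2\Big)=s,\qquad s\in J.
\]
The function $\rho_i$ is a plan on each cell of generation $0$ and parity $i$ in $J$, and $\rho_i\asymp g$ a.e.\ outside the blocks of these cells.
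\end{lemma}

\begin{proof}
Consider the square $|x_i-s_0/2|\le10\delta s_0$, $i=1,2$. By Lemma \ref{disc}(ii), the terminal value $M$ of the minimizer satisfies $EM=1$ and $E|M|^q\le1+C\delta$ there. Since $\|(M+1)/2\|_q\ge1$, uniform convexity of $L^q$ makes $\|M-1\|_q$ arbitrarily small for small $\delta=\delta(p)$. We may thus assume that $2/5\le\partial_i\Gamma_J\le3/5$ on the square.

Let $B=(b,b')$ be a block of generation $0$ and parity $i$ in $J$, and put $j=3-i$. The mean $\bar g$ of $g$ on $B$ lies in $[1-3\delta,1]$. Define
\[
x_j(s)=b-\frac{s_0}2+\int_b^s\frac g{\bar g}.
\]
This differs from $s-s_0/2$ by at most $|B|$, and $\Gamma_J(s-s_0/2,s-s_0/2)=s$. By the derivative bounds, the equation $\Gamma_J(x_1(s),x_2(s))=s$ has a unique solution $x_i(s)$ in the square. It is Lipschitz, and
\[
x_i'=\frac{1-\partial_j\Gamma_J\cdot g/\bar g}{\partial_i\Gamma_J}\in\big[\tfrac12,\tfrac52\big].
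\]
At both ends of $B$ we have $x_j=s-s_0/2$, and hence $x_i=s-s_0/2$ as well. The functions $\rho_1=x_1'$ and $\rho_2=x_2'$ therefore have mean one on every block, and the asserted identities follow. The bounds above give the remaining claims, with $h\equiv1$.
\end{proof}

\section{Verification argument}

Lemma \ref{first} assigns a plan to every cell of generation $0$. Lemma \ref{split}(iii) then assigns a plan $\rho^I$ to every cell $I$, by induction on the generation.

We define a random depth $\hat\rho^I$ on each cell recursively. Apply Lemma \ref{split} to $\rho^I$. On the event $\{\iota=i\}$, let $\hat\rho^I=\hat\rho^{I'}$ on each child cell $I'$ of parity $i$, and let $\hat\rho^I=\rho_i$ elsewhere. There are no children of parity $0$. At every $s\notin O_\infty$ the recursion stops after finitely many steps.

Finally, put $\hat\rho=1$ off $O_0$. On a component $J$ of $O_0$ and on the event $\{\iota_J=i\}$, let $\hat\rho=\hat\rho^I$ on each cell $I\subset J$ of generation $0$ and parity $i$. Elsewhere on $J$ let $\hat\rho$ be the function $\rho_i$ of Lemma \ref{first}.

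Every outcome is known before it affects the depth, so $\hat\rho$ is progressively measurable. The process $\hat\rho^I$ depends only on the Brownian increments during $I$. By Lemmas \ref{split} and \ref{first}, $\hat\rho\asymp g$ outside a deterministic null set. By \eqref{target},
\begin{equation}\label{eta}
\eta_t=\big(w(t)\,\hat\rho(U(t))\big)^{1-p},
\end{equation}
redefined as $1$ on a deterministic null set of times, satisfies Assumption \ref{ass} with $\kappa=\kappa(p,K)$.

\begin{lemma}\label{mart}
For every $S\in(0,\infty)\setminus O_\infty$ there is an $L^q$-martingale $M$ on $[0,S]$ with $M_0=1$ and
\[
\int_0^S\hat\rho(s)M_s\sg\,ds=S\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Each step of the recursion preserves the integral over the cell on which it acts. The depths obtained after finitely many generations are uniformly bounded and converge off $O_\infty$. Hence, pathwise,
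\begin{equation}\label{total}
\int_I\hat\rho^I=\int_I\rho^I,\qquad\int_J\hat\rho=|J|
\end{equation}
for all cells $I$ and all components $J$ of $O_0$.

We claim that for each cell $I=(a,z)$ containing $S$ there is an $L^q$-martingale $M^I$ on $[a,S]$, depending only on the increments after $a$, with
\begin{equation}\label{cellid}
M^I_a=1,\qquad\int_a^S\hat\rho^I\,(M^I)\sg=\int_a^S\rho^I.
\end{equation}
Only finitely many generations have a cell containing $S$, so we may use downward induction. If $S\le a'$, take $M^I=1$. Otherwise let $M^I$ on $[a,a']$ be the minimizer in \eqref{Gamma} for $x_i=\int_{a'}^S\rho_i$, and keep it constant afterwards, with one exception. If $S$ lies in a child cell $I'$ of parity $\iota$, multiply by $M^{I'}$ from the left end of $I'$ onwards. By independence of increments, the result is an $L^q$-martingale. By \eqref{total} and the induction hypothesis,
\[
\int_{a'}^S\hat\rho^I\,(M^I)\sg=x_\iota\,(M^I_{a'})\sg.
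\]
Lemmas \ref{disc}(i) and \ref{split}(i) now give \eqref{cellid}.

If $S\notin O_0$, the lemma holds with $M=1$ by \eqref{total}. Otherwise $S$ lies in a component $J=(s_0,s_1)$ of $O_0$. On $[0,s_0/2]$ let $M$ be the minimizer for $\Gamma_J$ at $x_i=s_0/2+\int_{s_0}^S\rho_i$. Extend it as above, multiplying by $M^I$ if $S$ lies in a cell $I$ of generation $0$ and parity $\iota_J$. The martingale $M$ is constant on every component of $O_0$ in $(0,s_0)$. So \eqref{total} allows us to replace $\hat\rho$ by $1$ when integrating over $(0,s_0)$. With \eqref{cellid} and Lemmas \ref{disc}(i) and \ref{first}, we obtain
\[
\int_0^S\hat\rho\,M\sg=\int_0^{s_0/2}M\sg+x_{\iota_J}M_{s_0/2}\sg=\Gamma_J(x)=S.\qedhere
\]
\end{proof}

\begin{proposition}\label{suff}
The Brownian model \eqref{eta} has the cost curve $U^{1-p}$.
\end{proposition}

\begin{proof}
Let $\tau\in(0,T]$ with $S=U(\tau)\notin O_\infty$. Take $M$ from Lemma \ref{mart}, and put $\bar M_t=M_{U(t)}$ and $\xi=\eta^{-\beta}\bar M\sg$. Then
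\[
\xi\in L^p,\qquad\int_0^\tau\xi=S,\qquad\eta|\xi|^{p-1}\operatorname{sgn}\xi=\bar M.
\]
Every progressively measurable $\zeta\in L^p$ with $\int_0^\tau\zeta=S$ satisfies $E\int_0^\tau\bar M\zeta=E[\bar M_\tau\int_0^\tau\zeta]=S$. By convexity,
\[
E\int_0^\tau\eta|\zeta|^p\ge E\int_0^\tau\eta|\xi|^p+pE\int_0^\tau\bar M(\zeta-\xi)=E\int_0^\tau\bar M\xi=S,
\]
with equality for $\zeta=\xi$. Strategies outside $L^p$ have infinite cost. The minimal cost of selling $S$ shares is therefore $S$, and homogeneity gives $V(\tau)=S^{1-p}$. This holds for a dense set of $\tau$, and $V$ is continuous by Proposition \ref{nec}.
\end{proof}

\section{Approximation in the Markovian framework}

\begin{proposition}\label{approx}
The cost curve of a Brownian model satisfying Assumption \ref{ass} is the pointwise limit of cost curves of smooth models with the same $\kappa$ and with $\lambda=\gamma=\theta=0$.
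\end{proposition}

\begin{proof}
We use two facts about models with $\lambda=\theta=0$. First, adding an independent Brownian motion to the filtration does not change the cost curve. Averaging a strategy over the extra noise preserves the constraint and does not increase the cost.

Second, on a fixed basis, let $\eta^n\to\eta$ in $dt\otimes\mathbb P$-measure with values in $[1/\kappa,\kappa]$. Then $V_n(\tau)\to V(\tau)$. Indeed, dominated convergence for the optimal strategy of $\eta$ gives $\limsup V_n(\tau)\le V(\tau)$. The optimal rates $\xi^n$ are bounded in $L^p$, and any weak limit point $\xi$ is a strategy. Along the corresponding subsequence $(\eta^n)^{1/p}\xi^n$ converges weakly to $\eta^{1/p}\xi$. This gives $\liminf V_n(\tau)\ge V(\tau)$.

Now let $\phi_1,\phi_2,\dots$ be the cosine basis of $L^2(0,T)$, viewed as functions on $\mathbb R$. Put
\[
Y^0_t=t,\qquad Y^j_t=\int_0^t\phi_j(Y^0_s)\,dW_s,\qquad Y=(Y^0,\dots,Y^d).
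\]
For each $t\le T$ the variables $Y^j_t$, $j\ge1$, generate the Brownian $\sigma$-field at time $t$, up to null sets. Let $f_d(Y)$ be the conditional expectation of $\eta$ given $Y$ on $[0,T]\times\Omega$. Martingale convergence at almost every $t$ shows that $f_d(Y)\to\eta$ in measure. In the $L^1$ space of the law of $Y$, we approximate $f_d$ by smooth functions $f$ that take values in $[1/\kappa,\kappa]$ and are constant outside a compact set.

Finally, add $\varepsilon\,d\bar W$ to the equation for $Y$, where $\bar W$ is an independent $(d+1)$-dimensional Brownian motion. The solution $Y^\varepsilon$ is a uniformly elliptic, time-homogeneous diffusion with bounded Lipschitz coefficients. So $f(Y^\varepsilon)$ defines a smooth model, and $f(Y^\varepsilon)\to f(Y)$ in measure as $\varepsilon\to0$. The two facts and a diagonal argument give convergence of the cost curves on a countable dense set of deadlines containing $T$. The curves are monotone and the limit is continuous, so they converge everywhere.
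\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (ii) implies (i). Proposition \ref{nec} shows that (i) implies (iv), and Proposition \ref{suff} that (iv) implies (ii). By Proposition \ref{approx}, (ii) implies (iii). Finally, (iii) implies (iv) by Proposition \ref{nec}, because $\mathcal U_K$ is closed under pointwise limits. The dependence of the constants was recorded in Proposition \ref{nec} and after \eqref{eta}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) follows from $V'=-(p-1)U^{-p}w$, the bound $w\ge K^{-2}$, and \eqref{RH}.

For (b), choose nonempty open sets $G_n\supset Z$ with $|G_n|\le2^{-n}$ that avoid a fixed neighborhood of $0$, and put $f=\sum_n1_{G_n}$. By the theorem of Coifman \& Rochberg \cite{CR}, the square root of the maximal function of a nonzero integrable function is an $A_1$ weight. The weight $w=(f^*)^{1/2}$ is bounded near $0$. Since $w\ge f^{1/2}$, it tends to infinity at every point of $Z$. The implication from (iv) to (ii) in Theorem \ref{main} gives the model.

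For (c), take the $A_1$ weight $w(t)=|t-T/2|^{\varepsilon-1}$ with $0<\varepsilon<\alpha/(1+\alpha)$. The corresponding curve lies in neither of the two spaces, and by Theorem \ref{main} it is a pointwise limit of smooth cost curves with a common $\kappa$. A uniform bound in either space would pass to the limit.
\end{proof}

\section{Conclusion}

Under bounds on the impact, its reciprocal and the risk coefficient, the $A_1$ condition and the order of blow-up at zero are the only restrictions on how liquidation costs depend on the deadline. Dark pools, risk costs and non-Brownian information do not enlarge the class of curves. The same class is what remains of the time regularity in \cite{GHS} when only these bounds are kept uniform.

Our exact realization uses a path-dependent impact process that need not be continuous, and the smooth Markovian approximations use factors of growing dimension. We have not characterized the curves for a fixed factor process or for continuous impact, and we have not determined the optimal relation between $\kappa$ and $K$.

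\end{document}
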